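# Sharp bounds on Personalized PageRank dimensionality in the directed configuration model

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) attaches a probability vector to each of the $n$ nodes of a graph. The PPR dimensionality is the least number of these vectors from which all others can be linearly reconstructed with $l_1$ error below $\epsilon$. Vial and Subramanian bounded it from above on directed configuration models in which $n^\kappa$ hubs receive a constant fraction of the edges, for restart probability $\alpha$ of order $1/\log n$. They left its true size open.

We prove upper and lower bounds for the same order of $\alpha$. First, we improve their exponent, and show that the new one is exact for their choice of hubs whenever the fraction of edges entering non-hubs of out-degree one converges. Second, if all out-degrees are at least two, it suffices that the hubs receive a fraction $5\alpha/\epsilon$ of the edges. Conversely, for small $\epsilon$ and bounded in-degree-weighted mean out-degree, the number of nodes needed to receive a fraction $\alpha/(600\epsilon)$ is a lower bound up to a polylogarithmic factor, provided this number is polynomially large. Third, for small $\epsilon$ and out-degrees between two and a constant, we find the order of the dimensionality in two cases. It is $n/(\epsilon\log n)$ for regular digraphs, and $n/(\epsilon\log n)^{(\chi-1)/(\chi-2)}$ for power law in-degrees with exponent $\chi>2$.

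## 1 Introduction

The PPR vector $\pi_v$ of a node $v$ is the law of the endpoint of a random walk from $v$ that stops with probability $\alpha$ before each step. It is widely used to measure relevance to $v$. Since storing all $n$ such vectors is expensive, Jeh and Widom [8] proposed storing those of a set of hubs and assembling the others from them. Vial and Subramanian [9] formalized the number of vectors needed as the *PPR dimensionality*. They proved that it is sublinear on a class of random graphs with very heavy-tailed in-degrees, and asked for its actual value.

We answer this question in several regimes of the directed configuration model with $\alpha=\Theta(1/\log n)$. Theorem 1 improves the exponent of [9] under weaker assumptions. Its exponent is governed by paths of nodes with out-degree one, and it is exact when the share of edges entering such non-hub nodes converges. Theorem 2 bounds the dimensionality by quantiles of the in-degrees: from above when out-degrees are at least two, and from below for small $\epsilon$, polynomially large quantiles and a moment condition. Theorem 3 gives the dimensionality up to a constant factor for regular and power law graphs, when $\epsilon$ is small and out-degrees are bounded and at least two. The lower bounds allow the hubs to be chosen after seeing the graph, and allow coefficients of any sign and size.

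Section 2 fixes notation and Section 3 reviews earlier work. The theorems are in Section 4, their algorithmic consequences in Section 5, and open problems in Section 6. The appendices contain the proofs.

## 2 Preliminaries

All limits are taken as $n\to\infty$ with $\epsilon\in(0,1)$ fixed, and "w.h.p." means with probability tending to one. We write $e_v$ for a coordinate vector, $1_Y$ for the indicator of a set $Y$, and $x(Y)=\sum_{u\in Y}x(u)$.

### 2.1 Directed configuration model (DCM)

Each node $v\in V=\{1,\dots,n\}$ has $N_v\ge0$ instubs and $D_v\ge1$ outstubs, where $\sum_vN_v=\sum_vD_v=L$. A uniform pairing of outstubs with instubs gives a directed multigraph $G$. The degrees are deterministic; random degrees are handled by conditioning. An edge $e$ has tail $e^-$ and head $e^+$. Paths are directed and may repeat nodes.

Let $H_j$ consist of the $j$ nodes of highest in-degree, with ties broken in a fixed way. Define
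$$\mu(v)=N_v/L,\qquad M(j)=\mu(H_j),\qquad k(\theta)=\min\{j:M(j)\ge\theta\}.$$
Note that $\mu(u)\le1/(j+1)$ for $u\notin H_j$.

The pairing can be revealed one outstub at a time, in any adaptive order. After $i$ edges have been revealed, for any set $Y$ determined by the past,
$$\mu(Y)-\frac iL\ \le\ \mathbb P[\text{the next edge enters }Y\mid\text{past}]\ \le\ \frac{\mu(Y)}{1-i/L}.\tag{1}$$
The right side is at most $2\mu(Y)$ when $i\le L/2$. A node is *seen* if it is a starting point of the exploration or an endpoint of a revealed edge.

### 2.2 Personalized PageRank (PPR)

Let $P$ be the transition matrix of the walk $(X_j)$ that follows a uniform outgoing edge. The PPR vector of $v$ is
$$\pi_v=\alpha e_v^{\mathsf T}(I-(1-\alpha)P)^{-1}.$$
Equivalently, $\pi_v$ is the law of $X_\xi$ when $X_0=v$ and $\xi$ is an independent clock that equals $j\ge0$ with probability $\alpha(1-\alpha)^j$.

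We write $\mathbf P_v$ and $\mathbf P_\mu$ for the law of the walk and clock on a fixed graph, started at $v$ or from $\mu$. The symbols $\mathbb P,\mathbb E$ include the randomness of the graph. Let $\tau_Y=\inf\{j\ge0:X_j\in Y\}$.

### 2.3 PPR dimensionality

For $K\subset V$ and $v\notin K$, let
$$\mathrm{err}_K(v)=\min_{\beta\in\mathbb R^K}\Big\|\pi_v-\alpha e_v^{\mathsf T}-\sum_{u\in K}\beta(u)\pi_u\Big\|_1 .$$
Call $v$ *bad for $K$* if $\mathrm{err}_K(v)\ge\epsilon$. Following [9], define
$$\Delta(K,\epsilon)=|K|+|\{v\notin K:v\text{ is bad for }K\}|,\qquad\Delta_n(\epsilon)=\min_{K\subset V}\Delta(K,\epsilon).$$
Adding the bad nodes to $K$ creates no new ones. Hence $\Delta_n(\epsilon)$ is the least size of a set for which no node is bad.

## 3 Related work

The closest result is Theorem 1 of [9]. It takes $\alpha=a/\log n$ and $K=H_{\lfloor n^\kappa\rfloor}$, with random degrees. It assumes that, on an event $\Omega_n$ of probability $1-O(n^{-\delta})$, six empirical averages converge at a polynomial rate. In particular, $L/n$ and $n^{-1}\sum_{u\notin K}N_u^2$ converge, $\mu(V\setminus K)\to p\in(0,1)$, and $\sum_u\mu(u)D_u\to\zeta>1$. The conclusion is
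$$\mathbb E\,\Delta(K,\epsilon)=O\big(n^{\max\{\kappa,1-c(\epsilon)\}}\big),\qquad c(\epsilon)=\min\Big\{\delta,\ \frac{\log(1/p)}{2\log(\zeta/p)},\ \frac{((1-p)\epsilon)^2}{2a}\Big\}.\tag{2}$$
The later journal article [10] turns sublinear dimensionality into a subquadratic estimation algorithm. Our numerical comparisons refer to [9]. We know of no earlier lower bound on $\Delta_n(\epsilon)$ in this regime. Like [9], we obtain upper bounds from the hub decomposition of [8].

Our probabilistic tools draw on Bordenave, Caputo and Salez [2], who proved cutoff for the walk on the DCM. We borrow two devices from that work: generating many walks together with the graph, and exploring a tree according to path weights. PageRank on the DCM is also studied in [3, 5, 6], which concern its values and its mixing time. Long thin neighborhoods, which drive Theorem 1, also govern the diameter in [4].

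The exploration in Appendix A.2 resembles the push procedure of [1]. The use of nearly disjoint neighborhoods to control $l_1$ norms in Appendix D.4 is in the spirit of expander-based sparse recovery [7].

## 4 Dimensionality analysis

### 4.1 Assumptions on degree sequence

The first assumption retains only part of the hypotheses of [9].

**Assumption 1.** For some $\kappa\in(0,1)$, the set $K_n=H_{\lfloor n^\kappa\rfloor}$ satisfies $\liminf\mu(K_n)>0$ and $\sum_{u\notin K_n}\mu(u)^2=O(1/n)$.

The second describes graphs in which no set of $o(n)$ nodes receives a constant fraction of the edges. The bound (2) does not apply to them.

**Assumption 2.** For a constant $d$, we have $2\le D_v\le d$ for all $v$, and one of the following holds.

- (a) For constants $\gamma\in(0,1)$ and $C_0\ge1$, we have $C_0^{-1}(j/n)^\gamma\le M(j)\le C_0(j/n)^\gamma$ whenever $\sqrt n\le j\le n$.
- (b) $N_v=D_v$ for all $v$. The same inequalities then hold with $\gamma=1$ and $C_0=d$.

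### 4.2 Choice of $\alpha$

Throughout, $\alpha=a/\log n$ for a constant $a>0$. This includes every choice used in (2). For the lower bounds we use the time horizon
$$T=\lceil17\epsilon/\alpha\rceil,$$
which satisfies $T+1\le18\epsilon/\alpha$ for large $n$.

### 4.3 Main results

We start from a lemma that holds on every graph. Its first part is the hub decomposition of [8, 9]. Its second part certifies that a node is bad.

**Lemma 1.** *Let $K\subset V$.*

*(i) For $v\notin K$, the coefficients $\beta_v(u)=\mathbf P_v[\tau_K\le\xi,\ X_{\tau_K}=u]$ give error at most $\mathbf P_v[\xi<\tau_K]$.*

*(ii) Let $\epsilon\le1/20$ and let $n$ be large. If a function $f:V\to\mathbb R$ vanishes on $K$ and satisfies*
$$f(v)\ge1/2,\qquad\|f\|_\infty\le2,\qquad\|f-Pf\|_\infty\le6/T,$$
*then $v$ is bad for $K$.*

*Proof.* See Appendix A.1. ∎

Under Assumption 1, define
$$q_n=\mu(\{u\notin K_n:D_u=1\}),\qquad c^*(q,\epsilon)=\frac1a\,\log\frac1q\,\log\frac1{1-\epsilon},$$
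with $c^*(0,\epsilon)=\infty$.

**Theorem 1.** *Let Assumption 1 hold, and let $\epsilon,q\in(0,1)$.*

*(i) If $\limsup q_n\le q$, then $\mathbb E\,\Delta(K_n,\epsilon)\le(1+o(1))n^\kappa+n^{1-c^*(q,\epsilon)+o(1)}$.*

*(ii) If $\liminf q_n\ge q$ and $c^*(q,\epsilon)<1$, then w.h.p. $\Delta_n(\epsilon)\ge n^{1-c^*(q,\epsilon)-o(1)}$.*

*Consequently, if $q_n\to q\in[0,1)$, then w.h.p.*
$$\Delta(K_n,\epsilon)=n^{\max\{\kappa,\,1-c^*(q,\epsilon)\}+o(1)}.$$
*If also $1-c^*(q,\epsilon)\ge\kappa$, the same formula holds for $\Delta_n(\epsilon)$.*

*Proof.* See Appendices B.2 and C.1. ∎

To compare this with (2), note that Assumption 1 holds uniformly on $\Omega_n$, with $q_n\le p+o(1)$. The hypotheses of [9] therefore give
$$\mathbb E\,\Delta(K_n,\epsilon)\le O(n^\kappa+n^{1-\delta})+n^{1-c^*(p,\epsilon)+o(1)},$$
where $n^{1-\delta}$ accounts only for the failure of $\Omega_n$. The middle term of $c(\epsilon)$, which is always below $1/2$, has disappeared. The last term is replaced by $c^*(p,\epsilon)>(1-p)\epsilon/a$. This is more than twice as large, and it is of order $\epsilon$ rather than $\epsilon^2$.

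The next theorem concerns the number of hubs.

**Theorem 2.** *Let $\kappa\in(0,1)$.*

*(i) Suppose $D_v\ge2$ for all $v$, and let $j=\max\{k(5\alpha/\epsilon),\lceil n^\kappa\rceil\}$. Then w.h.p. no node is bad for $H_j$, so $\Delta_n(\epsilon)\le j$.*

*(ii) Suppose $\sum_u\mu(u)D_u\le\zeta$ for a constant $\zeta$. There is $\epsilon_0=\epsilon_0(a,\kappa,\zeta)>0$ such that, if $\epsilon\le\epsilon_0$ and $k(\alpha/(600\epsilon))\ge n^\kappa$, then w.h.p.*
$$\Delta_n(\epsilon)\ge\frac{k(\alpha/(600\epsilon))}{(\log n)^{13}}.$$

*Proof.* See Appendices B.3 and C.2. ∎

Consider the example from [9] with $\sqrt n$ nodes of in-degree $\Theta(\sqrt n)$ and all other in-degrees and all out-degrees bounded. If out-degrees are at least two, Theorem 2 gives $\Delta_n(\epsilon)=O(\sqrt n/\log n)$ for every $\epsilon$, and $\Delta_n(\epsilon)=n^{1/2+o(1)}$ for small $\epsilon$. In contrast, the exponent in (2) tends to $1$ as $\epsilon\to0$.

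Under Assumption 2, the polylogarithmic gap can be closed.

**Theorem 3.** *Let Assumption 2 hold. There are constants $c,C,\epsilon_0>0$, depending only on $a,d,\gamma,C_0$, such that for each $\epsilon\le\epsilon_0$, w.h.p.*
$$c\,n(\alpha/\epsilon)^{1/\gamma}\le\Delta_n(\epsilon)\le C\,n(\alpha/\epsilon)^{1/\gamma}.$$
*The upper bound is attained by the nodes of highest in-degree.*

The upper bound is Theorem 2(i) with $\kappa=1/2$. The lower bound is proved in Appendix D, in four steps.

1. A walk started from $\mu$ is unlikely to hit any given small set within $T$ steps.
2. Walks that leave a small set grown from few roots rarely return to it.
3. Any small $K$ can therefore be enlarged to a set $S$ whose out-neighbors all start walks that are likely to escape.
4. These walks occupy nearly disjoint regions. This lets us cancel the values of a trial function next to $S$ and apply Lemma 1(ii).

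For regular digraphs, Theorem 3 gives $\Delta_n(\epsilon)=\Theta(n/(\epsilon\log n))$. Now suppose the $j$-th largest in-degree is $\Theta((n/j)^{1/(\chi-1)})$, which is a power law with exponent $\chi>2$. Then $\gamma=(\chi-2)/(\chi-1)$, and the theorem gives
$$\Delta_n(\epsilon)=\Theta\big(n/(\epsilon\log n)^{(\chi-1)/(\chi-2)}\big).$$
On these graphs the dimensionality is sublinear, but no choice of hubs saves a power of $n$.

### 4.4 Comments on assumptions

Theorem 1(ii) shows that the condition $D_v\ge2$ cannot be dropped from Theorem 2(i).

Some restriction on $\epsilon$ is needed in Theorems 2(ii) and 3. For the $d$-regular DCM with $d\ge2$ and any fixed $\lambda>1$, [2, Theorem 1] states that the worst-case total variation distance to equilibrium at time $\lambda\log n/\log d$ tends to zero in probability. Hence w.h.p. all PPR vectors are within $2(1-e^{-a/\log d})+o(1)$ of each other in $l_1$. So $\Delta_n(\epsilon)\le1$ once $\epsilon>2(1-e^{-a/\log d})$.

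## 5 Algorithmic implications

The scheme in [9, Section 5.1] computes the hub vectors, the coefficients of Lemma 1(i), and the vectors of nodes for which these coefficients fail. All our upper bounds are proved for those coefficients. Multiplying any of them by $2n$ therefore bounds the number of PPR values that the scheme computes.

Under Assumption 2 this number is $O(n^2(\alpha/\epsilon)^{1/\gamma})$ w.h.p. For small $\epsilon$, Theorem 3 also shows that optimizing over all hub sets and all real coefficients saves at most a constant factor in the number of hubs, compared with sorting by in-degree and using hitting probabilities.

## 6 Conclusions

In the regimes above, two features control PPR dimensionality: the number of nodes needed to collect a fraction of order $\alpha/\epsilon$ of the edges, and the number of long paths without branching. Three questions remain open. One is whether the polylogarithmic factor in Theorem 2(ii) can be removed for graphs like the example of [9]. Another is the behavior for larger $\epsilon$. The last is whether Theorem 3 survives when the span of PPR vectors is replaced by an arbitrary subspace.

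---

**Guide to the appendices.** Appendix A proves Lemma 1 and sets up common tools. Appendix B proves the upper bounds. Appendix C proves the lower bounds in Theorems 1 and 2, and Appendix D the lower bound in Theorem 3. We take $n$ large throughout.

## A Common tools

### A.1 Proof of Lemma 1

(i) By the Markov property and the memorylessness of $\xi$,
$$\pi_v-\sum_{u\in K}\beta_v(u)\pi_u=\mathbf P_v[X_\xi=\cdot\,,\ \xi<\tau_K].$$
This vector is nonnegative, and its entry at $v$ is at least $\alpha$. Subtracting $\alpha e_v^{\mathsf T}$ leaves a vector of norm $\mathbf P_v[\xi<\tau_K]-\alpha$.

(ii) Put $g=(f-Pf)/\alpha+Pf$, so that $\pi_ug=f(u)$ for all $u$. Since $\alpha T\le1$, we have $\|g\|_\infty\le8/(\alpha T)$. For any coefficients $\beta$, the error vector applied to $g$ equals $f(v)-\alpha g(v)$. Hence
$$\mathrm{err}_K(v)\ge f(v)/\|g\|_\infty-\alpha\ge\alpha T/16-\alpha\ge\epsilon.\qquad∎$$

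We will build such functions from time averages. Given $S\subset V$ and $\varphi:V\to\mathbb R$, let
$$\Phi_t\varphi(u)=\frac1t\sum_{j=0}^{t-1}\mathbf E_u[\varphi(X_j);\ \tau_S>j].$$
This function vanishes on $S$ and is bounded by $\|\varphi\|_\infty$. Telescoping the sum gives
$$|\Phi_t\varphi-P\Phi_t\varphi|\le2\|\varphi\|_\infty/t\quad\text{on }V\setminus S.\tag{3}$$

### A.2 Many walks, and cores

Set $m=\lceil3\log_2n\rceil$, $R=\lceil\log^2n\rceil$, $w=\log^{-5}n$ and $\Lambda=R/w=O(\log^7n)$.

**Lemma 2.** *Condition on a revealed part of the graph. Let $E$ be an event determined by that part and by the trajectory and clock of a walk. Generate $m$ independent walks in turn, revealing edges as needed. Suppose each walk satisfies $E$ with conditional probability at most $x$, given the earlier ones. Then the probability of $E$ on the completed graph is at most $2x$, except with probability $n^{-3}$.*

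*Proof.* The $m$-th moment of that probability is the chance that all $m$ walks satisfy $E$, which is at most $x^m$. Apply Markov's inequality. ∎

Fix $J\subset V$ and a node $v$. The *stopped walk* from $v$ ends at time $R$, or at its first visit to $J$ at a positive time if that is earlier. Start with no edges revealed. Call an unrevealed outstub *likely* if, with probability at least $w$, it is the first unrevealed outstub used by the stopped walk. Reveal likely outstubs one at a time, by a fixed rule, until none remains. The revealed graph, together with $v$, is the *core* of $v$.

The stopped walk on $G$ uses each core edge with probability at least $w$, so the core has at most $\Lambda$ edges. Also, for any set of at most $mR$ outstubs,
$$\mathbf P_v[\text{the first non-core outstub used lies in this set}]\le mRw=O(\log^{-2}n).\tag{4}$$

### A.3 Walks started from $\mu$

**Lemma 3.** *Let $H=H_j$ with $j+1\ge n^\kappa$ for a constant $\kappa>0$, and let $\nu_i(u)=\mathbf P_\mu[X_i=u,\ \tau_H>i]$. Then w.h.p., for all $Y\subset V$,*
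$$\mathbf P_\mu[\tau_Y\le T]\le4(T+1)\mu(H)+\sum_{i=0}^T\nu_i(Y)+o(1).$$

*Proof.* It suffices to bound $\mathbf P_\mu[\tau_H\le T]$. Generate $m$ walks from $\mu$, each stopped at $H$ or at time $T$. The seen nodes outside $H$ have $\mu$-mass $O(mTn^{-\kappa})$, so each walk meets a previously seen node outside $H$ with probability $o(1)$. Otherwise it can reach $H$ only at its start or along a newly revealed edge. By (1), this has probability at most $2(T+1)\mu(H)$. Apply Lemma 2. ∎

## B Upper bounds

In this appendix $K$ is the hub set, and cores are formed with $J=K$. Let $\sigma$ be the number of initial steps that the stopped walk takes along core edges. A core edge is a *collision* if, when revealed, it enters a seen node outside $K$.

### B.1 Reduction to the core

**Lemma 4.** *Let $K=H_j$, where $j\ge\lfloor n^\kappa\rfloor$ and $\theta=\mu(K)\ge\alpha$. With probability at least $1-n^{-2}$, uniformly over $v\notin K$,*
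$$\mathbf P_v[\xi<\tau_K]\le\mathbf P_v[\xi\le\sigma]+4\alpha/\theta+o(1).$$

*Proof.* Since $\mathbf P_v[\xi\ge R]=o(1)$, it suffices to bound the probability of $E=\{\sigma<\xi<\min(\tau_K,R)\}$. Reveal the core of $v$ and generate $m$ stopped walks. By (4), the first non-core outstub of a walk was revealed by an earlier walk with probability $o(1)$.

Otherwise the walk reveals a new edge at each step, until it is stopped or enters a seen node outside $K$. The latter has probability $o(1)$, because there are polylogarithmically many such nodes, each of mass at most $n^{-\kappa}$. By (1), each new edge enters $K$ with probability at least $\theta/2$. So this stretch of new edges has expected length at most $2/\theta$.

The clock is independent of the trajectory and takes each value with probability at most $\alpha$. Thus $E$ has conditional probability at most $2\alpha/\theta+o(1)$. Apply Lemma 2 and a union bound over $v$. ∎

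### B.2 Proof of Theorem 1(i)

Let $Q=\sum_{u\notin K}\mu(u)^2$. By (1), the head $u$ of each revealed edge satisfies $\mathbb E[\mu(u);\,u\notin K]\le2Q$. The expected number of collisions in the core of $v$ is therefore at most $2\Lambda\mu(v)+4\Lambda^2Q$. Summing over $v$, the expected number of cores with a collision is $O(\log^{14}n)$.

Fix $0<y<\log(1/(1-\epsilon))$ and let $t=\lfloor y/\alpha\rfloor$. If the core of $v$ has no collision, its nodes outside $K$ form a tree. If this tree has no node at depth $t$, then $\sigma\le t$. On the event of Lemma 4, the error at $v$ is then at most $1-e^{-y}+o(1)<\epsilon$.

Suppose instead that the tree contains a path $v=u_0,\dots,u_t$. Its last edge was likely, so $\prod_{i<t}D_{u_i}^{-1}\ge w$. Hence at most $h=\lfloor\log_2(1/w)\rfloor$ of $u_1,\dots,u_{t-1}$ have out-degree above one.

The expected number of such paths is at most $1/w$ times the probability that a walk, generated together with the graph, follows one. The nodes of the path are distinct, so each step reveals a new edge. Choosing the exceptional positions and using (1), we bound the expected number by
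$$w^{-1}t^h(q+o(1))^{t-1-h}=n^{-y\log(1/q)/a+o(1)}.$$
Sum over $v$ and let $y$ increase to $\log(1/(1-\epsilon))$. The failure of Lemma 4 contributes at most $n^{-1}$ to the expectation. ∎

### B.3 Proof of Theorem 2(i)

Here $4\alpha/\theta\le4\epsilon/5$, and $\mathbf P_v[\xi\le\sigma]\le\alpha(1+\mathbf E_v\sigma)$. By Lemmas 1(i) and 4, it suffices to show that w.h.p. $\mathbf E_v\sigma=O(\log\log n)$ for all $v\notin K$.

Let $C=\lceil2/\kappa\rceil$. A given core has $C$ or more collisions with probability at most $(2\Lambda(\Lambda+1)n^{-\kappa})^C=o(1/n)$. So w.h.p. every core has fewer than $C$.

Call a nonempty set *closed* if no edge leaves it. W.h.p. no closed subset of $V\setminus K$ has at most $2C$ edges. Indeed, a minimal closed set is strongly connected and has at least twice as many edges as nodes. Exploring it from one of its nodes $u$ reveals an edge into $u$ and a second edge into a seen node outside $K$. Within $2C$ edges this has probability $O(\mu(u)n^{-\kappa})$, and the sum over $u$ is $o(1)$.

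Assume both properties, and let $u\notin K$ be a node of a core. Take a breadth-first tree of the nodes outside $K$ that can be reached from $u$ in that core. Each outstub of a tree node is a tree edge, an *exit* (a non-core outstub or an edge into $K$), or a *back edge* (any other core edge). There are at most $C$ back edges. There is at least one exit: otherwise the $x$ tree nodes form a closed set with between $2x$ and $x-1+C$ edges, hence with at most $2C$.

We claim that in a finite tree with $i$ back edges and at least one exit, the walk takes an exit before a back edge with probability at least $2^{-i}$. Suppose $z$ of the $D$ outstubs at the root lead only to back edges. Each of these accounts for at least one back edge, and $z<D$. By induction on the depth, the probability is at least
$$\frac{D-z}D\,2^{z-i}\ge\frac{2^{z-i}}{z+1}\ge2^{-i}.$$

The walk follows $l$ tree edges in a row with probability at most $(\Lambda+1)2^{-l}$. So for some $l=O(\log\log n)$ and every $u$, it exits within $l$ steps with probability at least $2^{-C-1}$. The Markov property gives $\mathbf E_v\sigma\le2^{C+1}l$. ∎

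## C Lower bounds in Theorems 1 and 2

### C.1 Proof of Theorem 1(ii)

Fix $y>\log(1/(1-\epsilon))$ with $y\log(1/q)<a$. Let $t=\lceil y/\alpha\rceil$, and choose $\eta>0$ with $1-e^{-y}>\epsilon+2\eta$.

We make $\lfloor n/\log^3n\rfloor$ trials. Each trial starts at an unpaired outstub and keeps following edges while they enter unseen nodes outside $K_n$ of out-degree one. It succeeds, and ends, when it has found $t$ such nodes.

Only $O(n/\log^2n)$ nodes are ever seen. By Cauchy–Schwarz and Assumption 1, those outside $K_n$ have mass $o(1)$. So each trial succeeds with conditional probability at least $(q-o(1))^t$. By binomial concentration, w.h.p. we obtain at least $n^{1-y\log(1/q)/a-o(1)}$ disjoint paths $Z_i$ with $t$ nodes each. The first node $u_i$ of $Z_i$ satisfies $\pi_{u_i}(Z_i)\ge1-e^{-y}$.

Keep each path independently with probability $\eta/2$. Given that $Z_i$ is kept, the other kept paths have $\pi_{u_i}$-mass above $\eta$ with probability at most $1/2$. So some index set $I$, containing at least a fraction $\eta/4$ of the paths, satisfies
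$$\sum_{j\in I\setminus\{i\}}\pi_{u_i}(Z_j)\le\eta\qquad\text{for all }i\in I.$$

Let $|K|<|I|$. Then some nonzero $g=\sum_{j\in I}x_j1_{Z_j}$ has $\pi_ug=0$ for all $u\in K$. Normalize it so that $x_i=1=\|g\|_\infty$ for some $i$. Then $\pi_{u_i}g>\epsilon+\eta$, so $u_i\notin K$ and $\mathrm{err}_K(u_i)\ge\pi_{u_i}g-\alpha>\epsilon$. Thus $\Delta_n(\epsilon)\ge|I|$. Now let $y$ decrease to $\log(1/(1-\epsilon))$.

The last assertions of the theorem follow from (i), (ii), Markov's inequality, and $\Delta(K_n,\epsilon)\ge\max\{|K_n|,\Delta_n(\epsilon)\}$. ∎

### C.2 Proof of Theorem 2(ii)

Let $k=k(\alpha/(600\epsilon))$ and $\epsilon_0=\min\{1/20,\ a\kappa/(144\log(2\zeta))\}$. Form cores with $J=\{u:\mu(u)>n^{-\kappa/2}\}$, and note that $|J|\le n^{\kappa/2}$. We first establish three properties that hold w.h.p.

*Small sets are avoided.* Apply Lemma 3 with $H=H_{k-1}$, so that $4(T+1)\mu(H)\le0.12$. The quantity $\mathbb E\|\nu_i\|_2^2$ is at most the probability that two independent walks from $\mu$ share a node outside $H$ within $T$ steps. By (1), this is at most $2(T+1)^2/k$. So w.h.p. $\sum_{i\le T}\|\nu_i\|_2^2\le k^{-1}\log^4n$. Cauchy–Schwarz then gives
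$$\mathbf P_\mu[\tau_Y\le T]\le1/8\qquad\text{whenever }|Y|=O(k/\log^6n).\tag{5}$$

*Most neighborhoods are small.* Call $v$ *light* if the nodes at distance less than $T$ from $v$ have at most $n^{\kappa/4}$ outstubs in total. Count paths with distinct nodes using (1). For $v\sim\mu$, the expected number of these outstubs is at most $\sum_{i=1}^T(2\zeta)^i\le Tn^{\kappa/8}$. So w.h.p. the light nodes have mass $1-o(1)$.

*A walk rarely enters a light neighborhood outside its own core.* Let $\Gamma(u,v)$ be the set of nodes reached from $v$ by paths of length less than $T$ that avoid both $J$ and the nodes of the core of $u$. We claim that w.h.p.
$$\mathbf P_u[\text{the stopped walk hits }\Gamma(u,v)]\le1/T\quad\text{for all }u\text{ and all light }v.\tag{6}$$

Reveal the core of $u$, and then reveal $\Gamma(u,v)$ by breadth-first search. Abandon the pair if this search needs more than $n^{\kappa/4}$ edges, which cannot happen for light $v$. The search reveals no outstub of a core node.

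Now generate $m$ stopped walks from $u$. To hit $\Gamma(u,v)$, a walk must use a non-core outstub. By (4), the first such outstub is already revealed with probability $O(\log^{-2}n)$. Otherwise the walk must enter a seen node outside $J$ along a new edge, which has probability $O(Rn^{-\kappa/4})$. Lemma 2 and a union bound over pairs give (6).

*The certificate.* Assume these properties, and let $|K|\le k/\log^{13}n$. Put $S=K\cup J$, and let $S^+$ be the set of nodes in the cores of the nodes of $S$. Then $|S^+|=O(k/\log^6n)$. By (5) and Markov's inequality, some light $v$ has $\mathbf P_v[\tau_{S^+}\le T]\le1/2$.

Let $\Gamma$ be the set of nodes reached from $v$ by paths of length less than $T$ that avoid $S^+$, and let $f=\Phi_T1_\Gamma$. Then $f$ vanishes on $S$, $0\le f\le1$, and $f(v)\ge1/2$. Outside $S$, (3) gives $|f-Pf|\le2/T$. For $u\in S$ we have $\Gamma\subset\Gamma(u,v)$, so (6) gives $|f(u)-Pf(u)|=Pf(u)\le1/T$. By Lemma 1(ii), $v$ is bad for $K$. ∎

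## D Lower bound in Theorem 3

Let Assumption 2 hold and take $\epsilon_0=\min\{1/20,\ a/(1200\log d)\}$, so that $d^{2(T+1)}\le n^{0.03}$. Put
$$s=\lfloor c_1nT^{-1/\gamma}\rfloor,$$
where $c_1>0$ is a small constant that does not depend on $\epsilon$.

### D.1 Small sets are avoided (Step 1)

**Lemma 5.** *For each $\delta>0$ and all sufficiently small $c_1$, w.h.p. $\mathbf P_\mu[\tau_Y\le T]\le\delta$ for every $Y$ with $|Y|\le s$.*

*Proof.* In case (b), $\mu$ is stationary, so the probability is at most $(T+1)M(s)\le2C_0c_1$.

In case (a), apply Lemma 3 with $H=H_s$. Its first term is at most $8C_0c_1^\gamma$. Fix an integer $r$ with $r(1-\gamma)>1$, and let $Q_l=\sum_{u\notin H}\mu(u)^l$. The $j$-th largest value of $\mu$ is at most $M(j)/j$. So for a constant $C_1\ge1$,
$$Q_r\le U:=C_1s^{1-r}(s/n)^{\gamma r},\qquad\text{and}\qquad U\ge n^{1-r}.$$
We claim that for every fixed integer $h\ge1$, uniformly in $i\le T$,
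$$\mathbb E\|\nu_i\|_r^{rh}\le(1+o(1))(C_2U)^h,\qquad C_2=(2r)^{r-1}.\tag{7}$$

Take $h$ groups of $r$ independent walks of length $i$ from $\mu$. The left side of (7) is the probability that all walks avoid $H$ and that the walks in each group have a common endpoint. Generate the walks in turn. An *arrival* is the start of a walk or the traversal of a newly revealed edge. A *collision* is an arrival at a seen node outside $H$.

There are $O(\log n)$ arrivals. Each is a collision with conditional probability at most $n^{-1+o(1)}$, since $\mu\le1/s$ outside $H$. The probability of more than $h(r-1)$ collisions is therefore $o(U^h)$.

Every walk that is not first in its group needs a collision. In the remaining case, each of these walks has exactly one, and the first walks have none. That collision must be with the walk's own group. Afterwards the walk must follow revealed edges, since otherwise it would need a second collision to reach the common endpoint. By induction, each group traces a tree directed toward its endpoint, and each later walk joins an earlier one at a common time $t$ and then follows it.

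Fix the earlier walk and the time $t$ for each of the $h(r-1)$ collisions. Following the earlier walk costs a factor at most $2^{-(i-t)}$. By (1), summing over the identity of a node that receives $l$ collisions gives a factor $Q_{1+l}$, up to an overall factor $1+o(1)$. Here $l\le r-1$, and Hölder's inequality gives $Q_{1+l}\le Q_r^{l/(r-1)}$. The product of these factors is thus at most $Q_r^h$. Summing $2^{-(i-t)}$ over the earlier walk and the time gives at most $2r$ per collision. This proves (7).

By the inequalities of Jensen and Markov, the average of $\|\nu_i\|_r$ over $0\le i\le T$ exceeds $2(C_2U)^{1/r}$ with probability at most $2^{-rh}+o(1)$. As $h$ is arbitrary, w.h.p. it does not. Hölder's inequality then gives, for all $|Y|\le s$,
$$\sum_{i\le T}\nu_i(Y)\le2(T+1)s^{1-1/r}(C_2U)^{1/r}\le4(C_1C_2)^{1/r}c_1^\gamma.\qquad∎$$

### D.2 Returns to a forest are rare (Step 2)

A *forest* is an acyclic subgraph of $G$ in which each node has at most one incoming edge. Its *roots* are the nodes with none.

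**Lemma 6.** *For each $\eta\in(0,1)$ and all sufficiently small $c_1$, the following holds w.h.p. If a forest $F$ has node set $Y$ with $|Y|\le s$ and has at most $\gamma\eta s/16$ roots, then*
$$\sum_{e\notin F:\ e^-\in Y}\mathbf P_{e^+}[\tau_Y\le T]\le\eta s.\tag{8}$$

*Proof.* Encode $F$ by its roots and by a binary word of length $ds$ that records, in breadth-first order, which outstubs belong to $F$. The number of codes is at most
$$\exp\Big(\frac{\gamma\eta}{16}\,s\log(n/s)+O(s)\Big).\tag{9}$$
Fix a code and reveal the edges it prescribes. Discard it if they do not form a forest with at most $s$ nodes.

Give weight $1$ to each remaining outstub of $Y$. Let $w_0=s/(\rho n)$, where $\rho\le1/(3d)$ is a small constant. While some unrevealed outstub has weight at least $w_0$, reveal one of largest weight $x$. If it enters an unseen node $u$, give each outstub of $u$ weight $x/D_u$. Otherwise, declare the weight $x$ *lost*.

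Weights at least halve at each generation, so no outstub with weight in $[y,2y)$ descends from another such outstub. These outstubs therefore have total weight at most $ds$. Summing over dyadic intervals shows that at most $2ds/x$ outstubs have weight at least $x$.

Consequently, at most $3ds/w_0\le L/2$ edges are ever revealed. When the $i$-th weighted outstub is revealed, with weight $x_i$, at most $3ds/x_i$ nodes have been seen. By (1), its weight is lost with conditional probability at most
$$p_i=2C_0\big(3ds/(x_in)\big)^\gamma.$$

Let $\lambda=(\gamma/2)\log(n/s)$, which tends to infinity. We bound $\sum_ip_i(e^{\lambda x_i}-1)$ deterministically.

- At most $2ds\lambda$ terms have $x_i\ge1/\lambda$. Each is $O(\lambda^\gamma(s/n)^{\gamma/2})$, so their sum is $o(s)$.
- For the other terms, $e^{\lambda x_i}-1\le2\lambda x_i$. Those with $x_i\in[2^lw_0,2^{l+1}w_0)$ contribute at most $4C_0d(3d\rho)^\gamma2^{-l\gamma}\lambda s$.

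For small $\rho$, depending only on $\eta,d,\gamma,C_0$, the whole sum is at most $\lambda\eta s/4$. Now $\exp(\lambda\cdot\text{lost weight}-\sum_ip_i(e^{\lambda x_i}-1))$ is a supermartingale. So the lost weight exceeds $\eta s/2$ with probability at most
$$e^{-\lambda\eta s/4}=\exp\Big(-\frac{\gamma\eta}8\,s\log(n/s)\Big).$$
By (9), w.h.p. this happens for no code.

Put $\psi(e)=\mathbf P_{e^+}[\tau_Y\le T]$. If $e^+\notin Y$, then $\psi(e)$ is at most the average of $\psi$ over the edges leaving $e^+$. Apply this along the exploration, and recall that every unrevealed weighted outstub has weight below $w_0$. The left side of (8) is then at most
$$\frac{\eta s}2+w_0\sum_e\psi(e)=\frac{\eta s}2+w_0L\,\mathbf P_\mu[\tau_Y\le T].$$
Since $w_0L\le ds/\rho$, Lemma 5 with $\delta=\eta\rho/(2d)$ completes the proof. ∎

### D.3 Enlarging the hub set (Step 3)

For $S\subset V$, let $B$ be the set of out-neighbors of $S$ outside $S$. Let $S^+$ be the set of nodes at distance at most $12$ from $S$, so $|S^+|\le d^{13}|S|$. A path is *outgoing* if its first edge goes from $S$ to $B$.

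Choose an integer $\ell\ge12$ and then $\eta>0$ such that
$$16\cdot2^{-\ell}\le d^{-13}/8,\qquad(2\ell+18)\eta\le d^{-13}/8.$$
Fix $c_1$ so that Lemma 6 holds for this $\eta$ and Lemma 5 holds for $\delta=1/8$.

**Lemma 7.** *On the event of Lemma 6, every set of at most $\gamma\eta s/32$ nodes lies in a set $S$ with $|S^+|\le s$ and the following properties.*

*(a) Outgoing paths with at most $\ell+1$ edges do not return to $S$, and distinct such paths have distinct endpoints.*

*(b) For $b\in B$, $\ \mathbf P_b[X_j\in S^+\text{ for some }\ell\le j\le T]\le1/16$.*

*(c) For $u\notin S$, $\ \sum_{z\in S^+}\mathbf P_z[\tau_u\le T]\le T^2$.*

*Proof.* Start from the given set, viewed as a forest consisting of roots. While some property fails, enlarge $S$ and its spanning forest by one of the following moves.

- If (a) fails, add the nodes of a returning path, cut at its first return. If no path returns, add the nodes of two paths with a common endpoint. Attach the new nodes along these paths. This adds at most $2\ell+2$ nodes and creates a new non-forest edge with both ends in $S$.
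- If (b) fails at $b$, add $b$ and attach it by an edge from $S$.
- If (c) fails at $u$, add $u$ as a root.

Consider any moment at which $|S|\le sd^{-13}$, so that $|S^+|\le s$. Since $S^+$ only grows, the nodes added by the last two moves still violate the corresponding inequalities.

The sum in (c), added over all $u\in V$, is at most $s(T+1)$. So there have been $o(s)$ moves of the third kind, and the forest has at most $\gamma\eta s/16$ roots. Extend it, without new roots, to a forest $F$ on $Y=S^+$. Then (8) applies. Each non-forest edge inside $S$ contributes $1$ to (8), so there have been at most $\eta s$ moves of the first kind.

For the second kind, we claim that
$$\sum_{z\in Y}\mathbf P_z[X_j\in Y\text{ for some }\ell\le j\le T]\le(2^{-\ell}+\eta)s.$$
Each node has at most one forest ancestor at each distance. So the walks whose first $\ell$ edges lie in $F$ contribute at most $2^{-\ell}s$. For the same reason, the probability that a given edge $e$ is the first non-forest edge used, summed over $z$, is at most $\sum_{i\ge1}2^{-i}=1$. The remaining walks thus contribute at most the left side of (8). This proves the claim, so there have been at most $16(2^{-\ell}+\eta)s$ moves of the second kind.

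Altogether,
$$|S|\le\big(\gamma\eta/32+(2\ell+18)\eta+16\cdot2^{-\ell}+o(1)\big)s\le(3/8+o(1))\,sd^{-13}.$$
Each move adds a bounded number of nodes. So $|S|$ never exceeds $sd^{-13}$, and the process stops. ∎

### D.4 Disjoint regions and corrections (Step 4)

Let $J=\{u:\mu(u)>n^{-1/4}\}$, so $|J|\le n^{1/4}$. For $A\subset V\setminus J$, let $G_A$ be the union of the paths of length at most $T$ that start in $A$ and avoid $J$. Writing $\mathrm{in}(u)$ for in-degree in $G_A$, define
$$\mathrm{ex}(A)=\sum_{u\in G_A}\big(\mathrm{in}(u)+1_A(u)-1\big).$$
Every term of this sum is nonnegative.

**Lemma 8.** *W.h.p. $\mathrm{ex}(A)\le32|A|$ for all $A\subset V\setminus J$ with $|A|\le n^{1/16}$.*

*Proof.* In a breadth-first search from $A$, the quantity $\mathrm{ex}(A)$ counts the edges that enter seen nodes outside $J$. The numbers of revealed edges and of seen nodes are each at most $|A|d^{T+1}\le|A|n^{1/16}$. By (1), each edge is counted with conditional probability at most $2n^{-1/8}$. Hence
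$$\mathbb P[\mathrm{ex}(A)\ge32|A|]\le(2en^{-1/16}/32)^{32|A|}\le n^{-2|A|}.$$
Sum over nonempty $A$. ∎

From now on, assume the events of Lemmas 5, 6 and 8, and let $S\supset J$ be as in Lemma 7. The rest of the argument is deterministic.

We first show that, for $b\in B$ and $Y\subset V\setminus S^+$ with $|Y|\le64$,
$$\mathbf P_b[\tau_Y\le T,\ \tau_Y<\tau_S]\le96\cdot2^{-11}<1/16.\tag{10}$$
A breadth-first tree of $G_{\{b\}}$ omits at most $32$ edges. By Lemma 7(a), their tails have depth at least $11$. So do the nodes of $Y$. On the event in (10), the walk follows the tree path to one of these at most $96$ nodes. Each such path has probability at most $2^{-11}$.

Call a path from $b\in B$ *admissible* if its nodes at times $j\ge12$ lie outside $S^+$. Admissible paths avoid $S$. Every node of $S^+\setminus S$ ends an outgoing path with at most $12$ edges, so Lemma 7(a) rules out visits to $S^+$ at times $12\le j\le\ell$. By Lemma 7(b), the walk from $b$ is therefore admissible up to time $T$ with probability at least $15/16$.

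Let $\Gamma_t(b)$ be the set of nodes on admissible paths from $b$ of length less than $t$.

**Lemma 9.** *Let $1\le t\le T$, and let $A\subset B$ with $|A|\le n^{1/16}$. There are disjoint sets $W_b\subset\Gamma_t(b)$, $b\in A$, with $\mathbf P_b[X_0,\dots,X_{t-1}\in W_b]\ge7/8$.*

*Proof.* Call a node *shared* if it lies in $\Gamma_t(b)$ for at least two $b\in A$. The set $\Gamma_t(b)\cap S^+$ lies within distance $11$ of $b$, and by Lemma 7(a) these neighborhoods are disjoint. So shared nodes lie outside $S^+$.

An *entry edge* of $b$ is an edge with unshared tail and shared head, lying on an admissible path from $b$ of length less than $t$. Different $b$ have different entry edges. The head of an entry edge of $b$ also has an incoming edge from $\Gamma_t(b')$ for some $b'\ne b$, so its in-degree in $G_A$ is at least two. At most $2\,\mathrm{ex}(A)\le64|A|$ edges of $G_A$ enter such nodes. Hence some $b$ has at most $64$ entry edges.

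For this $b$, let $W_b$ be the unshared part of $\Gamma_t(b)$. The walk leaves $W_b$ before time $t$ only if it is inadmissible, or if it is admissible and hits the head of an entry edge. Using (10), each event has probability at most $1/16$. The set $W_b$ is disjoint from every other $\Gamma_t(b')$, $b'\in A$. Remove $b$ from $A$ and use induction. ∎

**Lemma 10.** *Let $1\le t\le T$ and $z,\omega>0$, and let $x\in\mathbb R^B$ satisfy $\|x\|_\infty\le z$ and $\|x\|_1\le\omega z$. Suppose $\omega':=64T^2d^t\omega\le n^{1/16}$. Then there is $\varphi$ with $\|\varphi\|_\infty\le z$ such that $x'=x-(\Phi_t\varphi)|_B$ satisfies*
$$\|x'\|_\infty\le z/4,\qquad\|x'\|_1\le\omega'z/4.$$

*Proof.* Let $A_0=\{b:|x(b)|>z/8\}$ and $Z=\bigcup_{b\in A_0}\Gamma_t(b)$, so $|Z|\le8\omega d^t$. By Lemma 7(c),
$$\sum_{b\in B}\mathbf P_b[\tau_Z\le T]\le8T^2d^t\omega.\tag{11}$$
Hence $A=\{b\in B:\mathbf P_b[\tau_Z\le T]>1/8\}$ contains $A_0$ and has at most $\omega'$ elements. Apply Lemma 9 to $A$, and set $\varphi=\sum_{b\in A_0}x(b)1_{W_b}$.

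If $b\in A_0$, then with probability at least $7/8$ the walk from $b$ stays in $W_b$, where $\varphi=x(b)$. So $|x'(b)|\le2z/8$. If $b\notin A_0$, then with probability at least $7/8$ the walk sees only zeros of $\varphi$: it stays in $W_b$ when $b\in A$, and it avoids $Z$ when $b\notin A$. So $|x'(b)|\le z/8+z/8$.

Finally, (11) gives $\|x'\|_1\le\omega z+8T^2d^t\omega z\le\omega'z/4$. ∎

### D.5 Completing the proof of Theorem 3

Let $|K|\le\gamma\eta s/64$, and apply Lemma 7 to $K\cup J$ to obtain $S$. By Lemma 5, some node $v$ has $\mathbf P_v[\tau_{S^+}\le T]\le1/8$. Let $\Gamma$ be the set of nodes reached from $v$ by paths of length less than $T$ that avoid $S^+$. Put $f_0=\Phi_T1_\Gamma$, so that $f_0(v)\ge7/8$.

Fix $b\in B$. Let $Y$ be the set of nodes of $\Gamma$ that have an incoming edge in $G_{\{v,b\}}$ from outside $\Gamma$. Each of them either equals $v$ or also has an incoming edge from $\Gamma$. Hence $|Y|\le\mathrm{ex}(\{v,b\})\le64$, and (10) gives $0\le f_0(b)\le1/16$. By Lemma 7(c), we also have $\sum_{b\in B}f_0(b)\le T^2d^T$.

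We now remove these boundary values by successive corrections. Let $x_1=f_0|_B$, $\omega_1=4T^2d^T$ and $I=\lceil\log_4T\rceil$. For $i=1,\dots,I$, apply Lemma 10 to $x_i$ with
$$z=4^{-i},\qquad\omega=\omega_i,\qquad t=t_i=\lceil T2^{-i}\rceil.$$
This yields $f_i=\Phi_{t_i}\varphi_i$, together with $x_{i+1}=x_i-f_i|_B$ and $\omega_{i+1}=64T^2d^{t_i}\omega_i$. Every application is permitted, because
$$\omega_{I+1}\le4T^2d^T(64T^2)^Id^{T+I}\le n^{0.03+o(1)}\le n^{1/16}.$$

Set $f=f_0-\sum_{i=1}^If_i$. This function vanishes on $S\supset K$, and it satisfies $\|f\|_\infty\le4/3$ and $f(v)\ge7/8-1/3>1/2$. Outside $S$, (3) gives
$$|f-Pf|\le\frac2T+\sum_{i\ge1}\frac{2\cdot4^{-i}}{T2^{-i}}=\frac4T.$$
All out-neighbors of $S$ lie in $S\cup B$, and $f|_B=x_{I+1}$. So on $S$ we have $|f-Pf|\le4^{-I-1}\le1/T$.

By Lemma 1(ii), $v$ is bad for $K$. Since $K$ was arbitrary, $\Delta_n(\epsilon)>\gamma\eta s/64\ge c\,n(\alpha/\epsilon)^{1/\gamma}$. ∎
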